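# Reconstructing Bounded-Degree Networks from Multi-scale Embeddings of Perturbed Attributes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-scale attributed embedding records, separately for each $r$, the attributes that a random walk sees $r$ steps from a node. A pooled embedding averages over $r$. We prove that this difference decides whether the edges can be recovered. Take any connected $n$-node network of bounded degree with a fixed number $k$ of known binary attributes, whose values have been flipped independently with a small constant probability. From $n^{o(1)}$ scales, corrupted by arbitrary errors of size $n^{-C/\log\log n}$, a polynomial-time decoder finds a set of node pairs of expected size $O(n)$ that contains every edge. It also reconstructs all but an expected $O(e^{-ck})$ fraction of the edges. A multi-scale corpus of size $n^{1+o(1)}$ gives the required accuracy. On the same networks, with nodes named at random, a pooled corpus of size $n^{1+1/(10k)}$ reveals a vanishing fraction of the edges. For exact data, $O(\log n)$ scales suffice, and $O(\sqrt{\log n})$ suffice if neighbourhoods grow exponentially. Both orders are optimal.**

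***Index Terms*—Node embedding, graph reconstruction, anti-concentration.**

## I. Introduction

A node embedding replaces a network by a table of vectors. Any later analysis sees only this table, so it is important to know how much of the network the table retains.

Rozemberczki, Allen and Sarkar [1] introduced two embeddings built from the attributes met along random walks. The multi-scale method *MUSAE* keeps a separate representation for each walk length, and the pooled method *AE* merges all lengths in a window. They identified the matrices that these methods factorize, and found in experiments that *MUSAE* gains from longer windows while *AE* does not. Their analysis leaves open what these matrices say about the network, and how much is lost by pooling.

We answer both questions for networks of bounded degree whose attributes contain a little independent noise. The network need not be random, expanding or locally tree-like, and the attributes may be strongly homophilous.

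The difficulty can be seen by counting. Naming a neighbour takes about $\log n$ bits. A pooled average of one attribute, known to precision $e^{-b}$, holds $O(b)$ bits, so it would need polynomial precision. Several scales could hold more, but the distributions at successive scales can be almost identical, for instance when the walk is caught in a trap or a long corridor. We show that no bounded-degree geometry removes the gain. At precision $e^{-O(b)}$, the scales together separate a node's neighbourhood from a remote alternative except with probability $e^{-\Omega(b\log b)}$. The extra factor $\log b$ is enough to exclude all remote alternatives at subpolynomial precision.

For bounded degree and a fixed number $k$ of known, randomly perturbed attributes, our contributions are as follows.

1) On every connected network, multi-scale distributions with error $n^{-C/\log\log n}$ determine each neighbourhood up to an expected $O(e^{-ck})$ false alternatives. These lie close to the node, even when $k=1$ (Theorem 2).
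2) For exact data, $O(\log n)$ scales suffice. If the walk has no eigenvector of small support, one attribute then determines the whole network with high probability. Under exponential growth, $O(\sqrt{\log n})$ scales with error $e^{-C\sqrt{\log n}}$ give the same bound on false alternatives (Theorem 3). These orders are optimal (Theorem 5).
3) The two methods are separated on every connected network. A *MUSAE* corpus of size $n^{1+o(1)}$ supports reconstruction. An *AE* corpus of that size reveals almost no edges between randomly named nodes, whatever its window (Theorem 4 and Corollary 1).

Section II discusses earlier work. Section III defines the model and the decoder, Section IV contains the analysis, and Section V concludes. The lemmas are proved in the Appendix.

## II. Related Work

Skip-gram with negative sampling (SGNS) implicitly factorizes a shifted pointwise mutual information (PMI) matrix [2]. This view was carried to node embeddings in [3] and to attributed embeddings in [1]. The underlying propagated attributes are also the inputs of graph-augmented perceptrons, which are weaker than message passing networks when they read one node at a time [4]. Our decoder compares the representations of different nodes.

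Chanpuriya et al. [5] posed the problem of inverting a node embedding. They prove exact inversion for *DeepWalk* when the embedding has full dimension, the window tends to infinity and the adjacency matrix has full rank. Wu et al. [6] prove edge recovery from linear graph neural networks, for sparse random graphs with Gaussian features of polylogarithmic dimension. With order $\log n$ random attributes, recovering a bounded-size neighbourhood from a single scale is an instance of sparse recovery [7]. We allow arbitrary bounded-degree graphs, a constant number of binary attributes and adversarial errors. Trading measurements in space for measurements in time is also the theme of dynamical sampling [8], where a signal is recovered under a known operator.

In algebraic graph theory, a non-singular walk matrix with $n$ columns determines its graph [9], and this condition holds for almost all graphs [10]. Verbitsky and Zhukovskii [11] use the Littlewood–Offord inequality to show that three walk counts distinguish the nodes of a dense random graph. They also note a counting obstruction to reconstruction from short walks, and our lower bounds are of that kind. A different observation model, the colour sequence of an anonymous walk with polynomially many colours, is studied in [12].

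Our attribute model follows smoothed analysis [13]. The probabilistic tools descend from Erdős [14], Halász [15] and Odlyzko [16]. In particular, Lemma 3 adapts the known method of bounding a characteristic function by splitting a family of vectors into bases [15], [17]. It allows a different multiplicity for each dimension, and Lemma 2 supplies these multiplicities for random walks on arbitrary bounded-degree graphs.

## III. Attributed Embeddings and Their Decoding

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, no isolated nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Let $N(v)$ be the set of neighbours of $v$, let $\mathbf P$ be the transition matrix of the simple random walk, and put $\pi_v=\deg(v)/2|E|$. The attributes form a matrix $\mathbf F\in\{0,1\}^{n\times k}$. The attribute distribution at scale $r$ is

$$\mathbf Y_r=\mathbf P^r\mathbf F .$$

### A. Embeddings as profiles

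We code attribute $a$ by two features $(a,0)$ and $(a,1)$, so that every node has exactly $k$ features. For each pair of positions $r\le t$ steps apart in a sampled window, the procedures of [1] pair the node at either position with the features at the other. *MUSAE* collects these pairs in a separate multiset $\mathcal D_r$ for each $r$. *AE* collects them in one multiset $\mathcal D$. SGNS is then run on each multiset.

Let $\bar F_a=\sum_w\pi_w\mathbf F(w,a)$, and let $\nu$ be the number of negative samples. By [1, Theorem 1], the target value of the *MUSAE* score of node $w$ and feature $f=(a,1)$ is

$$g_w^{r\top}h_f^r=\log\big(\mathbf Y_r(w,a)/\bar F_a\big)-\log\nu .$$

For *AE*, the matrix $\mathbf Y_r$ is replaced by $\frac1t\sum_{r=1}^t\mathbf Y_r$. Given the feature frequencies, a score error of at most $\varepsilon/2\le1/2$ therefore gives $\mathbf Y_r(w,a)$ to within $\varepsilon$.

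A *$(t,\varepsilon)$-profile* is a sequence $\tilde{\mathbf Y}_0,\dots,\tilde{\mathbf Y}_t$ such that $\tilde{\mathbf Y}_0=\mathbf F$ and every entry of $\tilde{\mathbf Y}_r-\mathbf Y_r$ has absolute value at most $\varepsilon$. Thus the attributes are known to the decoder. The errors may depend on $G$ and $\mathbf F$ in any way.

### B. Perturbed attributes

Fix $\eta\in(0,1/2]$. We call $\mathbf F$ *$\eta$-perturbed* if its entries are independent and each equals $1$ with a probability in $[\eta,1-\eta]$. These probabilities may depend on the node, the attribute and the graph. For example, one may start from any attribute matrix and flip each entry with probability $\eta$.

### C. Decoding

The decoder uses the identity $\mathbf Y_{r+1}=\mathbf P\mathbf Y_r$. It says that the profile of a node is the average of its neighbours' profiles, shifted by one scale. Algorithm 1 lists all sets that satisfy this identity up to the error (Line 4).

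```
   Data:   Ỹ_0, ..., Ỹ_t – A (t, ε)-profile.
           ε – Error bound.
           Δ – Degree bound.
   Result: A list L(v) of candidate neighbourhoods for each v.
1  for v in V do
2      L(v) ← ∅
3      for S ⊆ V with 1 ≤ |S| ≤ Δ do
4          if |mean_{u∈S} Ỹ_r(u,a) − Ỹ_{r+1}(v,a)| ≤ 2ε
                 for all 0 ≤ r < t and all a, then add S to L(v).
5      end
6  end
```

Algorithm 1: Decoding a multi-scale profile

The list $L(v)$ always contains $N(v)$. We call its other members *false*. The *candidate pairs* are the pairs $\{v,u\}$ with $u$ in some member of $L(v)$, and they include every edge. A *reconstruction* is obtained by choosing one member of each $L(v)$ and joining $v$ to its elements.

## IV. Analysis of Attributed Embeddings as Codes for the Network

*Notation:* Logarithms are natural and $n$ is sufficiently large. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $\Delta$ and $\eta$ unless stated otherwise. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes, and a set of size $m$ has at most $m^\Delta$ non-empty subsets of size at most $\Delta$. Reversibility gives

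$$\mathbf P^r(y,z)\le\Delta\,\mathbf P^r(z,y). \tag{1}$$

For a node $v$ and a set $S$ with $1\le|S|\le\Delta$, define the row vector

$$x=x_{v,S}=\tfrac1{|S|}\mathbf 1_S-\mathbf P(v,\cdot).$$

It has at most $2\Delta$ non-zero entries. If $S\ne N(v)$, one of them has absolute value at least $1/\Delta$. Whatever the errors in the profile, $S\in L(v)$ implies

$$|x\mathbf P^rf|\le4\varepsilon\quad\text{for all }0\le r<t\text{ and all columns }f\text{ of }\mathbf F. \tag{2}$$

### A. Multi-scale case (MUSAE)

We measure proximity by the walk itself. For an integer $b\ge1$, put $T_b=\lceil e^b\rceil$ and

$$K_b(v)=\Big\{u:\ \sum_{r=0}^{T_b}\mathbf P^r(v,u)\ge e^{-b}\Big\}.$$

These sets increase with $b$. The set $K_b(v)$ lies within distance $T_b$ of $v$, and

$$|K_b(v)|\le(T_b+1)e^b\le3e^{2b}. \tag{3}$$

The first lemma says that a walk reaches many nodes with appreciable probability on every graph.

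**Lemma 1.** *Let $M$ be a positive integer, and let the component of $u$ have at least $M$ nodes. Put $\tau=4\Delta M^2$ and $\theta=1/(2\Delta M)$. Then at least $M$ nodes $z$ satisfy $\sum_{r=0}^{\tau}\mathbf P^r(u,z)\ge\theta$.*

*Proof.* See Appendix. □

The attribute of a node $z$ enters the tests (2) through its *influence vector*

$$\alpha_z=\big((x\mathbf P^r)(z)\big)_{0\le r<T_b}\in\mathbb R^{T_b}.$$

The next lemma is the main step. It shows that the influence vectors cannot crowd near a subspace of low dimension. The reason is that time shifts of $\alpha_z$ are combinations of the influence vectors of nodes near $z$, and these shifts are quantitatively independent.

**Lemma 2.** *Let $b\ge C$, let every component of $G$ have at least $e^b$ nodes, and suppose that $S\not\subseteq K_b(v)$. Put $J=\lfloor\sqrt{b/(400\log\Delta)}\rfloor$. For every $1\le j\le J$ and every subspace $H\subseteq\mathbb R^{T_b}$ of dimension less than $j$, at least $e^{b/(40j)}$ nodes $y$ have $\alpha_y$ at Euclidean distance at least $e^{-b}$ from $H$.*

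*Proof.* See Appendix. □

**Lemma 3.** *Let $(\alpha_z)$ be a finite family in $\mathbb R^T$, and let $f_z$ be independent bits with means in $[\eta,1-\eta]$. Let $\delta>0$ and $m_1,\dots,m_J\ge1$. Suppose that for each $j\le J$ and each subspace of dimension less than $j$, at least $m_j$ members of the family are at distance at least $\delta$ from it. Then for every $y\in\mathbb R^T$,*

$$\Pr\Big[\big\|\textstyle\sum_zf_z\alpha_z-y\big\|_2\le\delta\Big]\le2\prod_{j=1}^J6\sqrt{\frac{J}{\eta m_j}} .$$

*Proof.* See Appendix. □

**Theorem 1.** *Let $b\ge C$, let every component of $G$ have at least $e^b$ nodes, and let $f$ be one $\eta$-perturbed attribute. If $S\not\subseteq K_b(v)$, then*

$$\Pr\Big[\big\|(x_{v,S}\mathbf P^rf)_{0\le r<T_b}\big\|_2\le e^{-b}\Big]\le\exp\Big(-\frac{b\log b}{200}\Big).$$

*Proof.* The vector in the statement is $\sum_zf_z\alpha_z$. By Lemma 2, we may apply Lemma 3 with $\delta=e^{-b}$ and $m_j=e^{b/(40j)}$. The logarithm of the probability is at most

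$$-\frac b{80}\sum_{j=1}^J\frac1j+O(J\log J)\le-\frac{b\log b}{160}+O(b).$$

For large $b$ this is at most $-b\log b/200$. □

By (3), the number of candidates within $K_{b+1}(v)$ is only $e^{O(b)}$. Theorem 1 outweighs this count at every large level $b$, even for a single attribute.

**Theorem 2.** *Let $\mathbf F$ be $\eta$-perturbed with $k\ge1$ columns. Let $B\ge C$ be an integer with $kB\log B\ge C\log n$, and let every component of $G$ have at least $e^B$ nodes. Run Algorithm 1 on any $(t,\varepsilon)$-profile with $t\ge e^B$ and $\varepsilon\le e^{-2B}$. Then for every node $v$:*

*(a) the expected number of false members of $L(v)$ is at most $Ce^{-ck}+n^{-3}$;*

*(b) for $R\ge C$, the expected number of members containing a node at distance more than $R$ from $v$ is at most $R^{-ck\log\log R}+n^{-3}$.*

*On every connected $G$, one may take $B=O(\log n/\log\log n)$.*

*Proof.* Let $b_0\le B$ be a large constant. For $b_0\le b\le B$ we have $T_b\le t$ and $4\varepsilon\sqrt{T_b}\le e^{-b}$. The columns of $\mathbf F$ are independent, so (2) and Theorem 1 give

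$$\Pr[S\in L(v)]\le\exp(-kb\log b/200)\quad\text{if }S\not\subseteq K_b(v). \tag{4}$$

We divide the sets $S\ne N(v)$ into three groups.

First, suppose that $S\subseteq K_{b_0}(v)$. By (3), there are at most $C$ such sets. Some entry of $x$ satisfies $|x(z)|\ge1/\Delta>8\varepsilon$. Given the other entries of a column $f$, at most one value of $f_z$ satisfies (2) at $r=0$. These sets contribute at most $C(1-\eta)^k$.

Second, suppose that $S\subseteq K_{b+1}(v)$ and $S\not\subseteq K_b(v)$, where $b_0\le b<B$. By (3) and (4), for large $b_0$ the contribution of level $b$ is at most

$$(3e^{2b+2})^\Delta\exp(-kb\log b/200)\le\exp(-kb\log b/400).$$

For large $b_0$, these bounds decrease by a factor of at least two from each level to the next. The levels from $b$ upwards thus contribute at most $2\exp(-kb\log b/400)$.

Third, suppose that $S\not\subseteq K_B(v)$. These sets contribute at most $n^\Delta\exp(-kB\log B/200)\le n^{-3}$.

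Adding the three groups proves (a). A set containing a node at distance more than $R$ from $v$ is not contained in $K_b(v)$ for $b=\lfloor\log R\rfloor-1$. It lies in the third group, or in the second group at level at least $b$. This proves (b).

Finally, $B=\lceil2C\log n/\log\log n\rceil$ satisfies $B\log B\ge C\log n$ and $e^B\le n$. □

By (a), the expected number of candidate pairs is $O(n)$. Any reconstruction has an expected $O(e^{-ck}n+n^{-2})$ wrong or missing edges.

**Remark 1.** *Profiles identify nodes across disconnected networks.*

Under the assumptions of Theorem 2, suppose that the rows of $u$ and $v$ in $\mathbf Y_1,\dots,\mathbf Y_t$ agree to within $2\varepsilon$. Then $N(u)\in L(v)$ when Algorithm 1 is run on the exact matrices with error bound $\varepsilon$. A set is the neighbourhood of at most $\Delta$ nodes, so the expected number of such $u$ is $O(1)$. The probability that one lies in another component is at most $n^{-3}$, by the bound on the third group.

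### B. Short windows

Far fewer scales are needed if the data are exact or if neighbourhoods grow quickly.

**Lemma 4.** *Let $x\ne0$ have at most $2\Delta$ non-zero entries. Let $D$ be the dimension of the span of $x,x\mathbf P,\dots,x\mathbf P^{t-1}$, and let $M$ be the size of the union of their supports. For an $\eta$-perturbed attribute $f$,*

$$\Pr[x\mathbf P^rf=0\text{ for all }0\le r<t]\le\exp\big(-c(D+\log^2M)\big).$$

*Proof.* See Appendix. □

**Theorem 3.** *Let $G$ be connected and let $\mathbf F$ be $\eta$-perturbed. In each of the following cases, every list $L(v)$ has at most $Ce^{-ck}+2n^{-3}$ false members in expectation.*

*(a) The profile is exact ($\varepsilon=0$) and $t\ge C(\log n)/k$.*

*(b) For a fixed $\beta>1$, every ball of radius $r<t$ has at least $\beta^r$ nodes, where $t=\lceil C\sqrt{(\log n)/k}\rceil$ and $\varepsilon\le(\Delta!)^{-t}/5$. Here the constants also depend on $\beta$.*

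*In case (a), suppose also that every eigenvector of $\mathbf P$ has more than $\exp(C\sqrt{(\log n)/k})$ non-zero entries. Then $G$ is recovered exactly with probability at least $1-n^{-2}$.*

*Proof.* (a) Fix $v$ and $S\ne N(v)$, and define $D$ and $M$ as in Lemma 4. If $D=t$, then $\Pr[S\in L(v)]\le e^{-ckt}\le n^{-\Delta-3}$. Such sets contribute at most $n^{-3}$.

If $D<t$, the span is invariant under $\mathbf P$. Then $S\in L(v)$ implies $x\mathbf P^r\mathbf F=0$ for every $r\ge0$, so $S$ stays in the list when the exact profile is extended to any length. Theorem 2 bounds the expected number of these sets.

For the last assertion, note that $\mathbf P$ is diagonalizable with real eigenvalues, and that its left and right eigenvectors differ by a scaling by degrees. If $D<t$, the invariant span contains a left eigenvector, so $M>\exp(C\sqrt{(\log n)/k})$. Lemma 4 again gives $\Pr[S\in L(v)]\le n^{-\Delta-3}$. A union bound over $v$ and $S$ completes the argument.

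(b) Each $x\mathbf P^rf$ with $r<t$ is an integer multiple of $(\Delta!)^{-t}$, so (2) forces it to vanish. Let $u$ be a node of $S$ farthest from $v$, at distance $\ell$. The sets with $\ell\le1$ contribute at most $Ce^{-ck}$, by Lemma 4.

For $\ell\ge2$, put $r=\min(t,\lfloor\ell/2\rfloor)-1$. A node $z$ at distance $s\le r$ from $u$ is at distance at least $r+2$ from $v$. Hence $\mathbf P^{s+1}(v,z)=0$ and $(x\mathbf P^s)(z)>0$. It follows that $M\ge\beta^r$, and Lemma 4 gives

$$\Pr[S\in L(v)]\le e^{-ck(1+r^2)} .$$

At most $\Delta^{(\ell+1)\Delta}$ sets have a given $\ell$, so the sum over $\ell<2t$ is at most $Ce^{-ck}$. The sets with $\ell\ge2t$ contribute at most $n^\Delta e^{-ckt^2/2}\le n^{-3}$. □

### C. Pooled case (AE) and lower bounds

For lower bounds, node names must carry no information. We therefore assign them by a uniformly random bijection, independent of everything else. We say that some data *hide the edges* if every procedure that sees the data and outputs $O(n)$ pairs of names finds $o(n)$ edges in expectation. The procedure may know the unnamed graph and may use unlimited computation. In this subsection $k$ is fixed and $\mathbf F$ is arbitrary.

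**Lemma 5.** *Suppose that the data consist of one descriptor per node, generated before the nodes are named. If all but $o(n)$ nodes have descriptors in a set of at most $\sqrt n$ values, then the data hide the edges.*

*Proof.* See Appendix. □

**Theorem 4.** *On every $G$, each of the following hides the edges, even together with $\mathbf F$.*

*(a) An AE corpus $\mathcal D$ of size at most $n^{1+1/(10k)}$, for any window and walk length.*

*(b) Any fixed number $s$ of pooled matrices $\sum_r\omega_r\mathbf Y_r$, each with arbitrary probability weights $\omega_r$, rounded to multiples of $n^{-1/(3ks)}$.*

*(c) The exact AE matrix $\frac1t\sum_{r=1}^t\mathbf Y_r$ with $t\le c(\log n)/k$.*

*Proof.* We apply Lemma 5. Including the attributes multiplies the number of descriptors by at most $2^k$.

(a) The multiset $\mathcal D$ is specified by $2k$ counts for each node, and the sampling does not depend on the names. At most $n^{1-1/(10k)}$ nodes have a count above $n^{1/(5k)}$. The others have at most $2^k(n^{1/(5k)}+1)^{2k}\le\sqrt n$ descriptors.

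(b) There are at most $2^k(n^{1/(3ks)}+2)^{ks}\le\sqrt n$ descriptors.

(c) Each entry is a multiple of $1/(t(\Delta!)^t)$ in $[0,1]$. There are $e^{O(kt)}\le\sqrt n$ descriptors. □

Part (a) covers every embedding trained from $\mathcal D$, in any dimension. Part (b) shows that the number of separate scales in Theorem 2 must grow with $n$. The same lemma shows that Theorem 3 is optimal.

**Theorem 5.** *Each of the following hides the edges.*

*(a) On every $G$, the exact profile with $t\le c\sqrt{(\log n)/k}$.*

*(b) On a cycle, the exact profile with $t\le c(\log n)/k$.*

*(c) On a connected $G$ whose non-trivial walk eigenvalues have absolute value at most a fixed $\rho<1$, a suitable profile of any length with error $\varepsilon=\exp(-c\sqrt{(\log n)/k})$. Here $c$ also depends on $\rho$.*

*Proof.* (a) The entries of $\mathbf Y_r$ are multiples of $(\Delta!)^{-r}$, so there are $e^{O(k(t+1)^2)}\le\sqrt n$ descriptors.

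(b) A node's profile is a fixed function of the $k(2t+1)$ attribute values within distance $t$.

(c) For each $a$ we have $\sum_w\pi_w(\mathbf Y_r(w,a)-\bar F_a)^2\le\rho^{2r}$. Take the least integer $R$ with $\rho^{2R}\le\varepsilon^3$. Call $w$ exceptional if $|\mathbf Y_r(w,a)-\bar F_a|>\varepsilon$ for some $a$ and some $r>R$. Since $\pi_w\ge1/(\Delta n)$, Markov's inequality bounds the number of exceptional nodes by $\Delta nk\varepsilon/(1-\rho^2)=o(n)$.

For every other node, report $\bar F_a$ at scales above $R$, and round scales $1,\dots,R$ to multiples of $\varepsilon$. This leaves at most $2^k(\varepsilon^{-1}+2)^{kR}\le\sqrt n$ descriptors. □

Bounded-degree expanders satisfy the growth condition of Theorem 3(b). On them, $\Theta(\sqrt{\log n})$ scales and $\Theta(\sqrt{\log n})$ bits of precision are necessary and sufficient, while *AE* needs a window of length $\Omega(\log n)$.

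**Remark 2.** *An error rate exponential in $k$ is unavoidable.*

Attach two triangles to each node of a cycle, and let the attributes be fair bits. With probability $8^{-k}$, the four new nodes at a cycle node have identical attributes. All three ways of pairing them into triangles then give the same $\mathbf Y_r$ for every $r$.

**Remark 3.** *Bounded average degree is not enough.*

If many triangles share one hub, the profile of any other node depends only on its own attributes and those of its partner. These nodes have at most $4^k$ different profiles, so partners cannot be identified.

### D. Complexity analysis

It remains to obtain the required accuracy from sampled walks. Let $\#(w,f)_r$ be the multiplicity of $(w,f)$ in $\mathcal D_r$, with marginals $\#(w)_r$ and $\#(f)_r$.

**Lemma 6.** *Let $0<\varepsilon\le1$. Generate the MUSAE corpus from $W\ge Cn\varepsilon^{-2}\log(nkt)$ independent first-order walks of $t$ steps, started from $\pi$. With probability at least $1-1/n$, the matrix $\mathbf F$ and the ratios $\tilde{\mathbf Y}_r(w,a)=k\,\#(w,(a,1))_r/\#(w)_r$ form a $(t,\varepsilon)$-profile.*

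*Proof.* See Appendix. □

These ratios can also be read from an optimal embedding. With $2k$ dimensions per scale, every score matrix is attainable. The optimal SGNS scores are then the shifted empirical PMI values [2], with scores tending to $-\infty$ for absent pairs. For $f=(a,1)$, this gives

$$\tilde{\mathbf Y}_r(w,a)=k\nu\,\frac{\#(f)_r}{|\mathcal D_r|}\exp\big(g_w^{r\top}h_f^r\big).$$

**Corollary 1.** *Fix $\Delta$, $\eta$ and $k$. Let $G$ be connected, and let $\mathbf F$ be $\eta$-perturbed and known to the decoder.*

*(a) There is a choice of window and number of walks for which the MUSAE corpus has size $n^{1+O(1/\log\log n)}$ and the following holds with probability at least $0.99$. From the corpus, or from an optimal embedding as above and the feature frequencies, Algorithm 1 yields $O(n)$ candidate pairs that include every edge. It also yields a reconstruction with at most $Ce^{-ck}n$ wrong or missing edges.*

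*(b) Every AE corpus of size at most $n^{1+1/(10k)}$ hides the edges.*

*Proof.* Take $B=O(\log n/\log\log n)$ as in Theorem 2, with $t=\lceil e^B\rceil$ and $\varepsilon=e^{-2B}$. Lemma 6 gives a profile from $2Wtk=n^{1+O(1/\log\log n)}$ pairs. Part (a) follows from Theorem 2(a) and Markov's inequality. Part (b) is Theorem 4(a). □

Algorithm 1 uses $O(n^{\Delta+1}kt)$ arithmetic operations. Under the growth condition of Theorem 3(b), the corpus size falls to $ne^{O(\sqrt{\log n})}$ and the embedding dimension to $O(\sqrt{\log n})$, for fixed $k$ and $\beta$.

## V. Discussion and Conclusion

On every connected bounded-degree network with a fixed number of perturbed attributes, an almost linear multi-scale corpus locates the edges, and a pooled corpus of the same size does not. This gives a rigorous form to the advantage of separate scales observed in [1]. It also shows that releasing accurate multi-scale embeddings together with the attributes can amount to releasing most of the network.

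The results are asymptotic, and the constants in Theorem 2 are far too large for practical use. They concern the information in the embedding. They do not show that gradient descent attains the required accuracy, or that a linear downstream model can use this information.

Two questions remain. On general bounded-degree networks, the precision needed in the worst case lies between order $\sqrt{\log n}$ and order $\log n/\log\log n$ bits, and we have not closed this gap. We also do not know a decoder whose exponent is independent of $\Delta$.

## Appendix

**Proof of Lemma 1.** Let $A$ be the set of nodes satisfying the inequality. It contains $u$ and lies in the component of $u$. Suppose that $|A|<M$, and contract the rest of the component to one node, deleting loops. The resulting multigraph has at most $\Delta M$ edges, and a path of length at most $M$ joins $u$ to the contracted node.

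The commute time between two nodes equals twice the number of edges times their effective resistance [18]. The expected time for the walk from $u$ to leave $A$ is therefore at most $2\Delta M^2$. With probability at least $1/2$, it leaves by time $\tau$. There are at most $\Delta M$ possible exit nodes, so one of them is visited by time $\tau$ with probability at least $\theta$. That node belongs to $A$, a contradiction. □

**Proof of Lemma 2.** Fix $u\in S\setminus K_b(v)$ and write $T=T_b$. Put $M=\lceil e^{b/(20j)}\rceil$, and take $\tau,\theta$ from Lemma 1. Since $j\le J$,

$$\Delta^{20j}\le M\le2e^{b/(20j)},\qquad\tau\le16\Delta e^{b/(10j)} . \tag{5}$$

Let $I=[1-\frac1\tau,\,1-\frac1{2\tau}]$. As $\tau=O(e^{b/10})$, for large $b$ every $\lambda\in I$ satisfies

$$\sum_{r\ge T-\tau}\lambda^r\le2\tau e^{-(T-\tau)/(2\tau)}\le e^{-b}. \tag{6}$$

*Step 1: disjoint balls.* Take $M$ nodes given by Lemma 1 for $u$. Discard those at distance less than $j$ from the support of $x$. This removes at most $2\Delta^{j+1}\le M/2$ nodes. From the rest, greedily choose centres at pairwise distances greater than $2j-2$. We obtain at least

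$$M/(2\Delta^{2j})\ge\sqrt M\ge e^{b/(40j)}$$

centres, whose balls of radius $j-1$ are disjoint. It suffices to find a suitable node $y$ in each ball.

Fix a centre $z$. For all $r\ge0$, put $\phi_r=(x\mathbf P^r)(z)$, and let $\Phi(\lambda)=\sum_{r\ge0}\lambda^r\phi_r$. Then $|\phi_r|\le1$, and $\phi_r=0$ for $r<j$.

*Step 2: $\Phi$ is large on $I$.* For $\lambda\in I$ we have $\lambda^\tau\ge1/4$. The term $\mathbf 1_S/|S|$ of $x$ therefore contributes at least $\theta/(4\Delta)$ to $\Phi(\lambda)$. To bound the other term, we use $u\notin K_b(v)$:

$$\Big(\sum_{r=0}^{T-\tau}\mathbf P^r(v,z)\Big)\Big(\sum_{s=0}^{\tau}\mathbf P^s(z,u)\Big)\le(\tau+1)\sum_{r=0}^{T}\mathbf P^r(v,u)<(\tau+1)e^{-b}.$$

By (1), the second factor is at least $\theta/\Delta$. Together with (6), this gives

$$\sum_{r\ge0}\lambda^r\mathbf P^{r+1}(v,z)\le\frac{\Delta(\tau+1)}{\theta}e^{-b}+e^{-b}=O(M^3e^{-b}).$$

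Since $M^4\le16e^{b/5}$, this is at most $\theta/(8\Delta)$ for large $b$. Hence

$$\Phi(\lambda)\ge\theta/(8\Delta)\quad\text{for all }\lambda\in I. \tag{7}$$

*Step 3: shifts.* Suppose that every $y$ within distance $j-1$ of $z$ has $\alpha_y$ at distance less than $e^{-b}$ from $H$. For $0\le i<j$, consider

$$\phi^{(i)}=(\phi_{r+i})_{0\le r<T}=\sum_y\mathbf P^i(y,z)\,\alpha_y .$$

Only nodes of the ball occur in this sum, and by (1) the coefficients add up to at most $\Delta$. Each $\phi^{(i)}$ is therefore within $\Delta e^{-b}$ of $H$. The projections of these $j$ vectors onto $H$ are linearly dependent. Thus there are reals $q_i$ with

$$\sum_{i<j}|q_i|=1,\qquad\Big\|\sum_{i<j}q_i\phi^{(i)}\Big\|_2\le\Delta e^{-b}.$$

Let $Q(w)=\sum_{i<j}q_iw^i$. Since $\phi_r=0$ for $r<j$, we have $\sum_{r\ge0}\lambda^r\phi_{r+i}=\lambda^{-i}\Phi(\lambda)$. Take the inner product of $\sum_iq_i\phi^{(i)}$ with $(\lambda^r)_{0\le r<T}$, whose norm is at most $\sqrt{2\tau}$. Bounding the terms with $r\ge T$ by (6), we obtain

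$$|Q(1/\lambda)|\,\Phi(\lambda)\le(\Delta\sqrt{2\tau}+1)e^{-b}\quad\text{for all }\lambda\in I. \tag{8}$$

*Step 4: interpolation.* As $\lambda$ ranges over $I$, the value $1/\lambda$ covers a subinterval of $[1,2]$ of length at least $1/(2\tau)$. Choose $j$ points in it at mutual distances at least $1/(2\tau j)$. For each of their Lagrange basis polynomials, the absolute values of the coefficients sum to at most $(6\tau j)^{j-1}$. As $\sum_i|q_i|=1$, one of the points satisfies $|Q|\ge(6\tau j)^{-j}$. By (7) and (8),

$$(6\tau j)^{-j}\frac{\theta}{8\Delta}\le(\Delta\sqrt{2\tau}+1)e^{-b}.$$

By (5), $(6\tau j)^j\le(96\Delta j)^je^{b/10}$. Since $j\le\sqrt b$, the left side is at least $\exp(-3b/20-O(\sqrt b\log b))$. The right side is $O(e^{-19b/20})$. This is a contradiction for large $b$. □

**Proof of Lemma 3.** Let $X=\sum_zf_z\alpha_z-y$, and let $\xi$ be an independent centred Gaussian vector with covariance $\delta^{-2}\mathbf I$. Then

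$$\Pr[\|X\|_2\le\delta]\le e^{1/2}\,\mathbb E\,e^{-\|X\|_2^2/(2\delta^2)}=e^{1/2}\,\mathbb E\,e^{i\langle\xi,X\rangle}.$$

A bit $f_z$ of mean $p\in[\eta,1-\eta]$ satisfies

$$|\mathbb E\,e^{isf_z}|=\big(1-4p(1-p)\sin^2(s/2)\big)^{1/2}\le e^{-\eta\sin^2(s/2)} .$$

With $\sigma_z=\sin^2(\langle\xi,\alpha_z\rangle/2)$, the probability is thus at most $2\,\mathbb E_\xi\exp(-\eta\sum_z\sigma_z)$.

Independently of $\xi$, choose indices $z_1,\dots,z_J$ in turn. The index $z_j$ is uniform among those whose vector is at distance at least $\delta$ from the span of $\alpha_{z_1},\dots,\alpha_{z_{j-1}}$. By assumption, $\Pr[z_j=z]\le1/m_j$ for every $z$. For fixed $\xi$, it follows that

$$\sum_z\sigma_z\ge\mathbb E_{z_1,\dots,z_J}\sum_{j=1}^J\frac{m_j}{J}\sigma_{z_j}.$$

By Jensen's inequality, it suffices to bound $\mathbb E_\xi\prod_j\exp(-\eta m_j\sigma_{z_j}/J)$ for each possible sequence of indices.

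Given $\langle\xi,\alpha_{z_i}\rangle$ for all $i<j$, the variable $\langle\xi,\alpha_{z_j}\rangle$ is Gaussian with variance at least $1$. Its density modulo $2\pi$ is at most $(2\pi)^{-1/2}+(2\pi)^{-1}<1$. Since $|\sin(s/2)|\ge|s|/\pi$ on $[-\pi,\pi]$, the conditional expectation of the $j$-th factor is at most

$$\int_{\mathbb R}\exp\Big(-\frac{\eta m_js^2}{\pi^2J}\Big)ds\le6\sqrt{\frac J{\eta m_j}} .$$

Applying this for $j=J,\dots,1$ proves the lemma. □

**Proof of Lemma 4.** We first use Odlyzko's argument [16]. The equations have rank $D$, so there are $D$ coordinates of $f$ that they determine from the others. The probability is therefore at most $(1-\eta)^D$.

Let $M_r$ be the size of the union of the supports of $x,\dots,x\mathbf P^r$. Put $M_{-1}=0$ and $n_r=M_r-M_{r-1}$. Reveal the bits in order of first appearance in these supports. Equation $r$ has non-zero coefficients on $n_r$ new bits. If $n_r\ge1$, Lemma 3 with $T=J=1$ shows that its conditional probability is at most

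$$\min\big(1-\eta,\ 12/\sqrt{\eta n_r}\big)\le(1+n_r)^{-c}.$$

The probability of all the equations is thus at most $\prod_r(1+n_r)^{-c}$.

Put $\kappa=2\Delta$, so that $M_0\le\kappa$ and $M_{r+1}\le\kappa M_r$. For an integer $i\ge0$ with $\kappa^{2i+2}<M$, consider the indices $r$ with $\kappa^{2i}<M_r\le\kappa^{2i+2}$. The last index with $M_r\le\kappa^{2i+2}$ has $M_r>\kappa^{2i+1}$. The corresponding $n_r$ therefore sum to at least $\kappa^{2i+1}-\kappa^{2i}\ge\kappa^{2i}$, and the product of their factors $1+n_r$ is at least $\kappa^{2i}$.

These index sets are disjoint for different $i$. Multiplying over $i$ bounds the probability by $\exp(-c\log^2M)$ when $M\ge\kappa^5$. For smaller $M$, the same bound follows from $D\ge1$ after reducing $c$. The geometric mean of the two bounds gives the lemma. □

**Proof of Lemma 5.** Condition on the descriptors of the unnamed nodes and on the data seen by the procedure. The naming is then uniform among the bijections that respect descriptors. Call a descriptor class large if it has more than $n^{1/4}+1$ nodes. At most $o(n)+\sqrt n\,(n^{1/4}+1)=o(n)$ nodes lie outside large classes, and they meet $o(n)$ edges.

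Consider an output pair with one name in a large class. Given the node carrying the other name, the node carrying this name is uniform over at least $n^{1/4}$ possibilities. The pair is an edge with probability at most $\Delta n^{-1/4}$. All such pairs together contain $O(n^{3/4})$ edges in expectation. □

**Proof of Lemma 6.** Fix $\mathbf F$, $w$, $r$ and $a$. A walk $w_0,\dots,w_t$ adds

$$\mathbf 1[w_0=w]\,\mathbf F(w_r,a)+\mathbf 1[w_r=w]\,\mathbf F(w_0,a)$$

to $\#(w,(a,1))_r$. It adds $\mathbf 1[w_0=w]+\mathbf 1[w_r=w]$ to $\#(w)_r/k$. By stationarity and reversibility, these variables have means $2\pi_w\mathbf Y_r(w,a)$ and $2\pi_w$. Both lie in $[0,2]$ and have variance at most $4\pi_w$.

By Bernstein's inequality, both sums are within $\varepsilon W\pi_w/2$ of their means, except with probability $4\exp(-c\varepsilon^2W\pi_w)$. In that event their ratio differs from $\mathbf Y_r(w,a)$ by at most $\varepsilon/(2-\varepsilon/2)\le\varepsilon$. Since $\pi_w\ge1/(\Delta n)$, a union bound over the $nkt$ triples completes the proof. □

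## References

[1] B. Rozemberczki, C. Allen, and R. Sarkar, "Multi-scale attributed embedding of networks," manuscript. Extended version: "Multi-scale attributed node embedding," *Journal of Complex Networks*, vol. 9, 2021.

[2] O. Levy and Y. Goldberg, "Neural word embedding as implicit matrix factorization," in *Advances in Neural Information Processing Systems*, 2014.

[3] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," in *ACM International Conference on Web Search and Data Mining*, 2018.

[4] L. Chen, Z. Chen, and J. Bruna, "On graph neural networks versus graph-augmented MLPs," in *International Conference on Learning Representations*, 2021.

[5] S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. E. Tsourakakis, "DeepWalking backwards: From embeddings back to graphs," in *International Conference on Machine Learning*, 2021.

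[6] R. Wu, G. Fang, M. Zhang, Q. Pan, T. Liu, and W. Wang, "On provable privacy vulnerabilities of graph representations," in *Advances in Neural Information Processing Systems*, 2024.

[7] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Transactions on Information Theory*, vol. 52, 2006.

[8] A. Aldroubi, J. Davis, and I. Krishtal, "Dynamical sampling: Time–space trade-off," *Applied and Computational Harmonic Analysis*, vol. 34, 2013.

[9] F. Liu and J. Siemons, "Unlocking the walk matrix of a graph," *Journal of Algebraic Combinatorics*, vol. 55, 2022.

[10] S. O'Rourke and B. Touri, "On a conjecture of Godsil concerning controllable random graphs," *SIAM Journal on Control and Optimization*, vol. 54, 2016.

[11] O. Verbitsky and M. Zhukovskii, "Canonization of a random graph by two matrix-vector multiplications," *arXiv preprint arXiv:2312.03686*, 2023.

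[12] "Graph reconstruction from the colours observed along a random walk," *arXiv preprint arXiv:2612.09407*, 2026.

[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[14] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society*, vol. 51, 1945.

[15] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Periodica Mathematica Hungarica*, vol. 8, 1977.

[16] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *Journal of Combinatorial Theory, Series A*, vol. 47, 1988.

[17] A. Ferber, V. Jain, and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," *Combinatorics, Probability and Computing*, vol. 31, 2022.

[18] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Computational Complexity*, vol. 6, 1996.
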